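# SECOND ORDER MINIMAX RATES FOR A DENSITY WEIGHTED COVARIANCE OF BINARY OUTCOMES

Claude

*Autonomous unpublished manuscript*

Abbreviated Title: Second Order Rates and Variance Correction

## SUMMARY

A kernel average based on a twicing kernel has a bias that is the product of two smoothing biases. Balancing this product against a variance term suggests a rate for the excess of the mean square error over the semiparametric variance bound. We determine how far that rate can be improved for a density weighted covariance of two binary outcomes. The regressors lie on a torus and have a bounded density, a positivity condition holds, and three Sobolev smoothness indices are known. We find the minimax order of the excess for all values of the indices, apart from a factor $(\ln n)^{1/3}$ on one boundary. The order depends on the smoothness of a cross moment that enters neither the functional nor its influence function. The suggested rate is unattainable in some cases and can be beaten in others. We find exactly when every kernel average misses the minimax order, and in those cases we give a variance correction that improves on all of them by a power of $n$.

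Key words and phrases. Second order efficiency, minimax lower bound, twicing kernel, bias complementarity, control variate, U-statistic.

## 1. Introduction

Newey, Hsieh, and Robins (1998, hereafter NHR; see also their 2004 paper) showed that twicing turns the bias of a functional estimator into a product of two biases, a property they call bias complementarity. Their most precise result is Theorem 4.1, on linear kernel averages. For a functional without derivatives, involving two unknown functions of $r$ variables with smoothness $s\ge t$, it gives a mean square error (MSE) of

$$\frac Vn+\frac{Q}{n^2h^r}+B^2h^{2s+2t}+o\big(n^{-1}+n^{-2}h^{-r}+h^{2s+2t}\big).\tag{1.1}$$

Here $V$ is the semiparametric variance bound and $h$ is the bandwidth. Balancing the second and third terms suggests that the MSE exceeds $V/n$ by an amount of order

$$n^{-2+\kappa_0},\qquad \kappa_0=\frac{r}{s+t+r/2}.\tag{1.2}$$

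When $s+t>r/2$ this amount is itself $o(1/n)$. Thus (1.1) leaves open whether the estimator attains (1.2), and whether another estimator could do better.

We answer both questions for the functional that NHR call a density weighted conditional covariance. We take the two outcomes to be binary and work uniformly over the periodic Sobolev classes of Section Two. The answer involves a third index $q$, the smoothness of the conditional cross moment of the outcomes multiplied by the density. NHR impose no smoothness on this function beyond continuity, which corresponds to $q=0$.

There are three findings. First, when $s>t+r/2$ the order (1.2) is minimax for only one value of $q$. For smaller $q$ no estimator attains it. For larger $q$ a twicing kernel with a wider bandwidth beats it, and the smoothness of the rougher function plays no part.

Second, when $q<\min\{t,s-r/2\}$, every kernel average misses the minimax order by a power of $n$, whatever its nonrandom kernel and bandwidth. Smoothing changes the first order variance, and this change has no product structure when the cross moment is rough. In all other cases some kernel average attains the minimax order.

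Third, the loss can be removed by subtracting a U-statistic whose mean is nearly zero. This statistic lowers the variance most when the cross moment is rough, which is when the reduction is needed.

Several lines of earlier work are related. MSE expansions for kernel averages go back to Hall and Marron (1987) and Powell and Stoker (1996). Lower bounds on the total risk of quadratic and bilinear functionals are given by Bickel and Ritov (1988) and Robins et al. (2009). They identify the threshold $s+t=r/2$, and we borrow their random sign perturbations. Newey and Robins (2018) study remainder rates for related functionals. The square of their benchmark remainder has the same order as our minimax excess when $q\le t$ and $t>r/4$. The squared remainder does not bound the excess, however, because the remainder is correlated with the leading term.

Our criterion is the one used by Butucea and Meziani (2011), who give upper bounds for a quadratic functional of a Gaussian sequence, building on Donoho and Nussbaum (1990). Second order minimax bounds for other problems are in Golubev and Levit (1996), Golubev and Härdle (2000), Dalalyan, Golubev, and Tsybakov (2006), and Kim et al. (2024). Our lower bounds use the van Trees argument (Gill and Levit, 1995), as is common in that literature. To our knowledge the three-index minimax rate, the suboptimality of kernel averages, and the variance correction are new.

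Section Two gives the model and the lower bound. Section Three determines what kernel averages can achieve. Section Four introduces the variance correction and completes the minimax result. Section Five concludes. Proofs are in the Appendix.

## 2. Excess Mean Square Error

Let $z_i=(x_i,y_i,v_i)$, $i=1,\dots,n$, be i.i.d. with distribution $P$. The outcomes $y$ and $v$ take values in $\{0,1\}$, and $x$ has density $f$ on the torus $\mathbb T^r=(\mathbb R/\mathbb Z)^r$. Define

$$a(x)=E[y|x]f(x),\qquad b(x)=E[v|x]f(x),\qquad m(x)=E[yv|x]f(x).$$

The parameter is $\mu=E[vE[y|x]f(x)]=\int ab$. Its influence function is $a(x)v+b(x)y-2\mu$, with variance

$$V=\int a^2b+\int ab^2+2\int abm-4\mu^2.\tag{2.1}$$

The excess MSE of an estimator $\hat\mu$ is

$$\mathcal E(\hat\mu,P)=E_P[(\hat\mu-\mu)^2]-V/n,$$

with $\mu$ and $V$ evaluated at $P$. An excess of order $n^{-2+\kappa}$, with $\kappa<1$ and $V>0$, is what one would incur by discarding on the order of $n^\kappa$ observations from an estimator with MSE exactly $V/n$. So $n^\kappa$ is the order of a deficiency in the sense of Hodges and Lehmann (1970).

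For $j\in\mathbb Z^r$ let $[j]=\max\{1,|j|\}$, and let $\hat g_j$ be the $j$th Fourier coefficient of $g$. For real $u$ put $\|g\|_u^2=\sum_j[j]^{2u}|\hat g_j|^2$. We write $\|g\|$ and $\langle g,g'\rangle$ for the norm and inner product of $L^2$, and $\|g\|_\infty$ for the supremum norm. The following condition is maintained throughout.

**Assumption 1:** The numbers $s>0$, $0\le t\le s$, $q\ge0$, $M\ge4$, and $L\ge1$ are known, and $P$ belongs to the set $\mathcal P$ of distributions with

$$f\le M,\qquad a\ge1/M,\qquad \|a\|_s\le L,\qquad \|b\|_t\le L,\qquad \|m\|_q\le L.$$

The minimax exponent is $\kappa=\max\{\kappa_1,\kappa_2\}$, where

$$\kappa_1=\frac{r}{\max\{s+t+r/2,\ 2s\}},\qquad
\kappa_2=\begin{cases}1-\dfrac{t+q}{r-t+3q},& q<t<r/4,\\[2ex] \dfrac{r}{2\max\{t,q\}+r},&\text{otherwise.}\end{cases}\tag{2.2}$$

**Theorem 2.1:** *There is $c>0$ such that, for all large $n$, every estimator $\hat\mu$ satisfies*

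$$\sup_{P\in\mathcal P}\mathcal E(\hat\mu,P)\ge c\,n^{-2+\kappa}.$$

The two exponents have different sources. The first measures the difficulty of learning whether the fine structure of $a$ is aligned with that of $b$. The second arises because aligning the fine structures of $b$ and $m$ can lower $V$, without changing $\mu$, while remaining too faint for an estimator to exploit.

The distributions used in the proof have $V$ bounded away from zero, so the bound does not come from a degenerate influence function. They also have bounded Hölder norms of orders $s$, $t$, and $q$.

## 3. Kernel Averages

For an even, nonrandom $K\in L^2(\mathbb T^r)$, which may depend on $n$, the kernel average is

$$\hat\mu_K=\frac1{n(n-1)}\sum_{i\ne i'}K(x_i-x_{i'})\,y_iv_{i'}.\tag{3.1}$$

This is the periodic version of equation (4.9) of NHR, with the bandwidth absorbed into $K$. It covers kernels of any order, twiced any number of times.

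Let $\bar a=K*a$ and $\bar b=K*b$. The linear term of $\hat\mu_K$ is the centered average of $\bar a(x)v+\bar b(x)y$. The second moment of this variable differs from that of $a(x)v+b(x)y$ by

$$\int a(\bar b^2-b^2)+\int b(\bar a^2-a^2)+2\int m(\bar a\bar b-ab).\tag{3.2}$$

After division by $n$, these terms belong to the $o(1/n)$ remainder in (1.1). The last one can be harmful, and the first can be helpful.

Fix an even $C^\infty$ function $\chi:\mathbb R^r\to[0,1]$ that equals one for $|\omega|\le1$ and zero for $|\omega|\ge2$. Let $\Lambda_k$ be the kernel with Fourier coefficients $\chi(j/k)$. Its bandwidth is $1/k$.

**Theorem 3.1:** *There is $C$ such that, for $n\ge2$ and $k\ge1$,*

$$\sup_{P\in\mathcal P}\mathcal E(\hat\mu_{\Lambda_k},P)\le C\big(n^{-2}k^r+k^{-2s-2t}+n^{-1}k^{-t-\min\{t,q\}}\big).$$

If $s\le r/2+\min\{t,q\}$ and $k^r=n^{\kappa_0}$, the last term is no larger than the others. In that case (1.2) is attained, and by Theorem 2.1 it cannot be improved. The next result shows that, for $q\le t$, no choice of kernel removes the last term.

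**Theorem 3.2:** *Suppose $q\le t$. There are $c,C>0$ such that, for all $n\ge2$ and all even $K\in L^2(\mathbb T^r)$, with $k^r=1+\int K^2$,*

$$\sup_{P\in\mathcal P}\mathcal E(\hat\mu_K,P)\ge c\big(n^{-2}k^r+n^{-1}k^{-t-q}\big)-Cn^{-2}.$$

The effect is also present at a fixed distribution, which is the setting of (1.1).

**Theorem 3.3:** *Let $t$ be a positive integer. There is a distribution $P$, with $a$ constant, $b$ continuously differentiable of order $t$, and $m$ continuous, that has the following property. Let $K_0$ be any bounded even function on $\mathbb R^r$ with bounded support and integral one. Let $K$ be the periodization of $2K_0-K_0*K_0$ at bandwidth $h$. Then there is $c>0$, depending on $K_0$, such that for all $n\ge2$ and all small $h$,*

$$\mathcal E(\hat\mu_K,P)\ge c\,n^{-1}h^t/\ln^4(1/h).$$

For example, if $r=1$ and $s=t=2$, the balancing bandwidth is $n^{-2/9}$ and (1.2) is $n^{-16/9}$. At this bandwidth the actual excess can be as large as $n^{-13/9}$, up to logarithms.

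We now turn to the helpful term in (3.2). Smoothing away part of $b$ lowers the variance by an amount of order $1/n$ times the squared norm of that part. The squared bias is at most a multiple of $k^{-2s}$ times the same squared norm. Once $k^{2s}$ is a large multiple of $n$, the saving pays for the bias, however rough $b$ is.

**Theorem 3.4:** *Suppose $s>r/2$. Let $K$ have Fourier coefficients $(1-([j]/k)^{2s})_+$, with $k=C_0\,n^{1/\min\{2s,\,2q+r\}}$. If the constant $C_0$ is large enough, there is $C$ such that, for all large $n$,*

$$\sup_{P\in\mathcal P}\mathcal E(\hat\mu_K,P)\le C\,n^{-2+r/\min\{2s,\,2q+r\}}.$$

The rate does not involve $t$, and $t=0$ is allowed. It matches Theorem 2.1 when $s>t+r/2$ and $q\ge t$.

Apart from its coefficient at zero, this kernel is the twicing of Pinsker's (1980) kernel. The same weights are used for quadratic functionals by Donoho and Nussbaum (1990) and Butucea and Meziani (2011). The resolution $n^{1/(2s)}$ is familiar from minimax linear estimation, where bias is also traded against first order variance (Donoho, 1994; Hirshberg and Wager, 2021).

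## 4. A Variance Correction

It remains to deal with the last term of (3.2) when $m$ is rough. Let $J$ be a kernel that passes mainly high frequencies. The variable $y\,(J*m)(x)$ has mean $\int a\,(J*m)$, which is small because $a$ is smooth. Its covariance with the influence function contains $\int am\,(J*m)$, which is approximately a positive quadratic form in $m$. Subtracting this variable as a control variate therefore gives a saving that is quadratic in the rough part of $m$. The harmful term in (3.2) is only linear in $m$.

Estimating $J*m$ from the other observations leads to

$$\tilde\mu=\frac1{n(n-1)}\sum_{i\ne i'}y_i\big\{\Lambda_k(x_i-x_{i'})\,v_{i'}-J(x_i-x_{i'})\,y_{i'}v_{i'}\big\}.\tag{4.1}$$

To specify the tuning, let $D_n=n^\kappa(\ln n)^{1/3}$ if $q<t=r/4$, and let $D_n=n^\kappa$ otherwise. For $q<t$ put

$$k=D_n^{1/r},\qquad \lambda=n/D_n,\qquad k_1=\max\{k,\lambda^{1/(t+q)}\}.$$

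For a constant $\eta\in(0,1]$, let $J$ have Fourier coefficients

$$\sigma_j^2=\eta\lambda\times\begin{cases}k^{-2s-2t}[j]^{2s},&[j]\le k,\\ [j]^{-2t},&k<[j]\le k_1,\\ k_1^{2s-2t}[j]^{-2s},&[j]>k_1.\end{cases}\tag{4.2}$$

The middle range produces the variance reduction. The taper below $k$ controls the added bias, and the taper above $k_1$ controls the added variance $n^{-2}\sum_j\sigma_j^4$. The change in (2.2) at $t=r/4$ occurs because $\sum_j[j]^{-4t}$ converges only for $t>r/4$.

**Theorem 4.1:** *Suppose $s>r/2$ and $q<t$. If $\eta$ is small enough, there is $C$ such that, for all large $n$,*

$$\sup_{P\in\mathcal P}\mathcal E(\tilde\mu,P)\le C\,n^{-2}D_n.$$

Combining the bounds gives the main result.

**Theorem 4.2:** *Under Assumption 1 there are $c,C>0$ such that, for all large $n$,*

$$c\,n^{-2+\kappa}\le\inf_{\hat\mu}\sup_{P\in\mathcal P}\mathcal E(\hat\mu,P)\le C\,n^{-2}D_n.$$

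*If $q\ge\min\{t,s-r/2\}$, a kernel average (3.1) attains the order $n^{-2+\kappa}$. If $q<\min\{t,s-r/2\}$, the best order attainable by kernel averages is $n^{-2+r/(t+q+r)}$, and $r/(t+q+r)>\kappa$.*

When $s>t+r/2$, equation (2.2) shows that $\kappa$ is smaller than, equal to, or larger than $\kappa_0$ according as $q$ is larger than, equal to, or smaller than $(s+t)/2-r/4$. Table One lists four cases with the same product bias. Smaller exponents are better.

**Table One: Deficiency Exponents for $r=1$**

| $(s,t,q)$ | Suggested by (1.1) | Best kernel average | Minimax |
|---|---|---|---|
| $(2,2,2)$ | 2/9 | 2/9 | 2/9 |
| $(2,2,0)$ | 2/9 | 1/3 | 2/9 |
| $(3,1,0)$ | 2/9 | 1/2 | 1/3 |
| $(3,1,3)$ | 2/9 | 1/6 | 1/6 |

## 5. Conclusion

In the model studied here, bias complementarity gives the right second order rate, and a kernel average attains it, when $s\le r/2+\min\{t,q\}$. Outside this range the effect of smoothing on the first order variance also has to be counted. It can permit a wider bandwidth, or it can call for a correction to the variance in addition to the correction to the bias.

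The lower bounds apply to any model containing $\mathcal P$, including models with real valued outcomes. The proofs of Theorems 3.4 and 4.1 use $y^2=y$ and $v^2=v$. For general outcomes a control variate brings in third conditional moments, which may also be rough, and we have not determined the minimax rate there. We have also not treated functionals with derivatives, unknown smoothness, exact constants, or the logarithmic gap at $q<t=r/4$.

## Appendix: Proofs of Theorems

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $(r,s,t,q,L,M)$ and on fixed auxiliary functions. Their values may change between uses.

The lower bounds use one family of distributions. Let $\rho\in[1/3,2/3]$, and let $g$ satisfy $\int g=0$ and $\int g^2=1$. Set

$$a=\rho+\alpha g,\qquad b=\rho+\beta g,\qquad m=\rho^2-\gamma g.\tag{A.1}$$

Let the joint density of $z$ equal $m$, $a-m$, $b-m$, and $(1-\rho)^2$ at $(y,v)=(1,1)$, $(1,0)$, $(0,1)$, and $(0,0)$, respectively. Write this density as $p_\rho(y,v)\{1+G(z)\}$, where $p_\rho$ is the distribution of two independent Bernoulli($\rho$) variables. The perturbation $p_\rho G$ does not depend on $\rho$ and integrates to zero over $x$.

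Suppose that $k\ge1$, $\|g\|_\infty\le C$, and $\|g\|_u\le Ck^u$ for $u=s,t,q$. Then there is $\varepsilon_0>0$ such that the distribution is in $\mathcal P$, and $|G|\le1/2$, whenever

$$|\alpha|\le\varepsilon_0k^{-s},\qquad|\beta|\le\varepsilon_0k^{-t},\qquad|\gamma|\le\varepsilon_0k^{-q}.\tag{A.2}$$

We have $\mu=\rho^2+\alpha\beta$. With $V_0=2\rho^3(1-\rho)$, equation (2.1) gives

$$V=V_0+O(\alpha^2+\beta^2)\ \text{ if }\gamma=0,\qquad V=V_0+\rho\beta^2-2\rho\beta\gamma\ \text{ if }\alpha=0.\tag{A.3}$$

**Proof of Theorem 2.1:** Fix a $C^\infty$ function $\varphi$ supported in $(0,1)^r$, with $\int\varphi=0$ and $\int\varphi^2=1$. For an integer $k$, divide the torus into $N=k^r$ cubes and put

$$g(x)=\sum_{l\in\{0,\dots,k-1\}^r}\xi_l\,\varphi(kx-l),$$

where the $\xi_l$ are independent uniform signs. The bound $\|g\|_u\le Ck^u$ follows by differentiation for integer $u$, and by interpolation for other $u$.

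Let $\rho(\theta)$ solve $\rho'=\rho^2(1-\rho)$ with $\rho(0)=1/2$. Since $\rho'\le4/27$, it stays in $[1/3,2/3]$ for $|\theta|\le1$. The score of $p_{\rho(\theta)}$ is $\psi_0=\rho(y+v-2\rho)$, and

$$E[\psi_0^2\mid\theta]=V_0=d\rho^2/d\theta.$$

Give $\theta$ the prior density $\cos^2(\pi\theta/2)$ on $[-1,1]$, independently of all signs. This density vanishes at the endpoints and has finite Fisher information. Expectations below include the prior, and we may assume $\hat\mu$ is square integrable.

We use two likelihoods for $\theta$. In Part 1 we condition on the signs. In Part 2, where $\mu$ does not depend on the signs, we integrate them out. In either case let $I_n$ be the Fisher information of the likelihood, and let $nZ$ be the $\theta$-derivative of the logarithm of the likelihood times the prior density. Integration by parts in $\theta$ gives $E[(\hat\mu-\mu)Z]=E[V_0]/n$. Also $E[Z^2]=(E[I_n]+C)/n^2$. Expanding $E[(\hat\mu-\mu-Z)^2]$ therefore yields

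$$\sup_{\mathcal P}\mathcal E\ge E[(\hat\mu-\mu-Z)^2]+\frac{E[V_0-V]}n-\frac{E[I_n-nV_0]}{n^2}-\frac C{n^2}.\tag{A.4}$$

Let $\mathcal C$ record the outcomes and the cube of each observation. Given $\theta$, it is independent of the signs and has Fisher information $nV_0$. Given $\mathcal C$, $\theta$, and the signs, the positions of the observations are independent. Observation $i$ in cube $l$ then has density $1+\xi_lG_i$ relative to the uniform distribution on that cube. Here $G_i$ is $G(z_i)$ evaluated at $\xi_l=1$, and it has uniform mean zero. Integrals over positions below are with respect to these uniform distributions.

*Part 1: the exponent $\kappa_1$.* Take $\gamma=0$ and $\alpha,\beta>0$, and replace $\beta$ in (A.1) by $\tau\beta$, where $\tau$ is one more independent uniform sign. Then $\mu=\rho^2+\tau\alpha\beta$. Put $\delta^2=\alpha^2+\beta^2$.

The score of one observation is $\psi_0/(1+G)$. Since $(1+G)^{-1}\le1-G+2G^2$, we have $I_n\le n(V_0+C\delta^2)$. Let $Z_0$ be $Z$ with this score replaced by $\psi_0$, so that $Z_0$ depends only on $\theta$ and the data. Both $\psi_0$ and $\psi_0/(1+G)$ have conditional mean zero, and they differ by at most $C\delta$. Hence $E[(Z-Z_0)^2]\le C\delta^2/n$. By (A.3) and (A.4),

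$$\sup_{\mathcal P}\mathcal E\ge\tfrac12E[(T-\tau\alpha\beta)^2]-C\delta^2/n-C/n^2,\qquad T=\hat\mu-\rho^2-Z_0.\tag{A.5}$$

We next bound the information about $\tau$. Fix $\theta$, $\mathcal C$, and a cube. Suppose the cube contains $d$ observations with outcomes $(1,0)$ and $d'$ with outcomes $(0,1)$. Only these observations have perturbed densities. Write $\prod(1\pm G_i)=A\pm\Delta$ for the first group, and define $A'\pm\Delta'$ likewise for the second group at $\tau=1$.

After averaging over $\xi_l$, the positions have density $AA'+\tau\Delta\Delta'$. Its chi-square divergence from the density $AA'$ is $(\int\Delta^2/A)(\int\Delta'^2/A')$. By subadditivity of squared Hellinger distance over products,

$$\int\Delta^2/A\le\int\big(\sqrt{A+\Delta}-\sqrt{A-\Delta}\big)^2\le Cd\alpha^2.$$

Similarly $\int\Delta'^2/A'\le Cd'\beta^2$.

Kullback divergence is at most chi-square divergence and adds over cubes, and $E[dd']\le n^2/N^2$. So, given $\theta$, the distributions of the data for $\tau=1$ and $\tau=-1$ both have Kullback divergence at most $Cn^2\alpha^2\beta^2/N$ from a common distribution. Choose $\alpha\beta=\varepsilon_1\sqrt N/n$, with $\varepsilon_1$ a small constant. By Pinsker's inequality their total variation distance is then at most $1/2$. Since $T$ depends only on $\theta$ and the data, $E[(T-\tau\alpha\beta)^2]\ge\alpha^2\beta^2/2$.

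Now take $\alpha=\varepsilon_0k^{-s}$ and $k=\lfloor\varepsilon n^{\kappa_1/r}\rfloor$. Then

$$\beta k^t=\frac{\varepsilon_1k^{s+t+r/2}}{\varepsilon_0n}\le\frac{\varepsilon_1}{\varepsilon_0}\varepsilon^{s+t+r/2},\qquad n\alpha^2\ge\varepsilon_0^2\varepsilon^{-2s},\qquad n\beta^2=\frac{\varepsilon_1^2k^{2s+r}}{\varepsilon_0^2n}\to\infty.$$

The last statement holds because $2s+r>r/\kappa_1$. For small fixed $\varepsilon$ and large $n$, condition (A.2) holds, and the two negative terms in (A.5) total at most $\alpha^2\beta^2/8$. The excess is thus at least $\alpha^2\beta^2/8\ge cn^{-2+\kappa_1}$.

*Part 2: the exponent $\kappa_2$.* Take $\alpha=0$, $0<\beta\le\gamma$, and $n\gamma^2\le N$. Then $\mu=\rho^2$, and $V_0-V\ge\beta\gamma/3$ by (A.3).

Integrate out the signs. Given $\mathcal C$ the cubes are independent, and in a cube with $d$ observations the positions have density

$$A=\tfrac12\prod_i(1+G_i)+\tfrac12\prod_i(1-G_i)=\sum_{|I|\text{ even}}\ \prod_{i\in I}G_i.$$

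The arithmetic-geometric mean inequality gives $A\ge\prod_i(1-G_i^2)^{1/2}\ge(1+C\gamma^2)^{-d}$. Also $\partial_\theta G_i=-\psi_0(z_i)G_i$ with $|\psi_0|\le1$, and the products $\prod_{i\in I}G_i$ are orthogonal. Therefore

$$\int(\partial_\theta A)^2\le\sum_{\ell\ge2}\binom d\ell\ell^2(C\gamma^2)^\ell\le Cd(d-1)\gamma^4(1+C\gamma^2)^d.$$

The conditional information $\int(\partial_\theta A)^2/A$ obeys the same bound with a larger $C$. Since $d$ is binomial with parameters $n$ and $1/N$,

$$E[d(d-1)(1+C\gamma^2)^d]\le Cn^2N^{-2}\exp(Cn\gamma^2/N)\le Cn^2N^{-2}.$$

Adding over cubes gives $I_n\le nV_0+Cn^2\gamma^4/N$. Dropping the first term of (A.4), we obtain

$$\sup_{\mathcal P}\mathcal E\ge\frac{\beta\gamma}n\Big(\frac13-C\frac{n\gamma^3}{N\beta}\Big)-\frac C{n^2}.$$

If $q<t<r/4$, choose

$$k=\lceil n^{1/(r-t+3q)}\rceil,\qquad\beta=\varepsilon k^{-t},\qquad\gamma=\varepsilon k^{-q}.$$

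Otherwise put $u=\max\{t,q\}$, and choose $k=\lceil n^{1/(2u+r)}\rceil$ and $\beta=\gamma=\varepsilon k^{-u}$. In both cases $n\gamma^2/N\le n\gamma^3/(N\beta)\le\varepsilon^2$, and $\beta\gamma$ has order $n^{\kappa_2-1}$. For small fixed $\varepsilon$ all the required conditions hold. Since $\kappa_2>0$, the excess is at least $cn^{-2+\kappa_2}$ for large $n$. QED.

The remaining proofs use the Hoeffding decomposition. Let $U$ be the average of $H(z_i,z_{i'})$ over $i\ne i'$. Put $B=E[U]-\mu$ and $\phi(z)=E[H(z,z_1)+H(z_1,z)]$. Let $H_2$ be the degenerate part of the symmetrization of $H$. Then

$$\mathcal E(U,P)=B^2+\frac{\operatorname{Var}(\phi)-V}n+\frac{2E[H_2^2]}{n(n-1)},\qquad E[H_2^2]\le E[H^2].\tag{A.6}$$

Since $E[\phi]=2(\mu+B)$ and $2|B|\le nB^2+1/n$, it follows that

$$n\,\mathcal E(U,P)\le E[\phi^2]-E[(av+by)^2]+CnB^2+C(1+E[H^2])/n.\tag{A.7}$$

We also use the standard product inequality

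$$\|gg'\|_u\le C\big(\|g\|_\infty\|g'\|_u+\|g'\|_\infty\|g\|_u\big),\qquad u\ge0.\tag{A.8}$$

See Kato and Ponce (1988) for $\mathbb R^r$. A partition of unity gives the periodic case.

For a given $k$ write $\tilde g=\Lambda_k*g$, $g^-=\Lambda_{k/4}*g$, and $g^+=g-g^-$. By Poisson summation these operations are bounded in the supremum norm, uniformly in $k$. The frequencies of $g^-$ satisfy $|j|<k/2$, those of $g^+$ satisfy $|j|>k/4$, and those of $g-\tilde g$ satisfy $|j|>k$.

**Lemma A.1:** *For $K=\Lambda_k$ and $P\in\mathcal P$, expression (3.2) is at most $C(k^{-2t}+\|m^+\|_{-t})$.*

Proof: Each term of (3.2) is a multiple of $\int w(gg'-\tilde g\tilde g')$, with $g,g'\in\{a,b\}$ and $w\in\{a,b,m\}$. By (A.8), $\|gg'-\tilde g\tilde g'\|_t\le C$. So the contribution of $w^+$ is at most $C\|w^+\|_{-t}$ in absolute value, and this is at most $Ck^{-2t}$ when $w$ is $a$ or $b$.

For the contribution of $w^-$, write $gg'-\tilde g\tilde g'=(g-\tilde g)g'+(g'-\tilde g')\tilde g$. The product $w^-(g')^-$ has frequencies below $k$, so it is orthogonal to $g-\tilde g$. Hence

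$$\Big|\int w^-(g-\tilde g)g'\Big|\le\|w^-\|_\infty\,\|g-\tilde g\|\,\|(g')^+\|\le Ck^{-2t}.$$

The term $(g'-\tilde g')\tilde g$ is bounded in the same way. QED.

**Proof of Theorem 3.1:** Here $|B|=|\langle\tilde a-a,b\rangle|\le L^2k^{-s-t}$ and $E[H^2]\le Ck^r$. Also $\|m^+\|_{-t}\le Ck^{-t-q}$. Apply (A.7) and Lemma A.1. QED.

**Proof of Theorem 3.2:** Let $w_j$ be the Fourier coefficients of $K$, which are real. Use (A.1) with $\rho=1/2$, $\alpha=0$, and $g=\sqrt2\cos(2\pi j\cdot x)$ for some $j\ne0$. Then $B=(w_0-1)\rho^2$ and $\phi=w_0\rho(y+v)+w_j\beta gy$. Direct calculation gives

$$\operatorname{Var}(\phi)-V=(w_0^2-1)V_0+\rho\big\{2(1-w_0w_j)\beta\gamma-(1-w_j^2)\beta^2\big\}.\tag{A.9}$$

Since $w_0^2-1\ge2(w_0-1)$, we have

$$B^2+(w_0^2-1)V_0/n\ge c(w_0-1)^2-C/n^2.$$

First take $\beta=\gamma=0$, so that $x$ is uniform and independent of $(y,v)$. The function $\{K(x-x')-w_0\}(yv'+y'v)/2$ is then degenerate and orthogonal to all functions of the outcomes. Hence $E[H_2^2]\ge c\sum_{j\ne0}w_j^2$, and (A.6) gives

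$$\sup_{\mathcal P}\mathcal E\ge c(w_0-1)^2+cn^{-2}\sum_{j\ne0}w_j^2-Cn^{-2}.$$

This proves the theorem if $|w_0|>3/2$. Otherwise it gives the lower bound $ck^rn^{-2}-Cn^{-2}$.

Suppose then that $|w_0|\le3/2$. At most $16k^r$ indices have $|w_j|>1/4$, so some $j$ with $0<|j|\le Ck$ has $|w_j|\le1/4$. Take this $j$, with $\beta=\varepsilon_0k^{-t}\le\gamma=\varepsilon_0k^{-q}$. The expression in braces in (A.9) is at least $\beta\gamma/4$, so the excess is at least $cn^{-1}k^{-t-q}-Cn^{-2}$. Averaging the two lower bounds gives the result. QED.

**Proof of Theorem 3.3:** For $l\ge1$ let $g_l=\sqrt2\cos(2\pi2^lx^{(1)})$, where $x^{(1)}$ is the first coordinate of $x$. Put $\gamma_l=\varepsilon l^{-2}$ and $\beta_l=2^{-lt}\gamma_l$. In (A.1) take $\rho=1/2$ and $\alpha=0$, and replace $\beta g$ and $\gamma g$ by $\sum\beta_lg_l$ and $\sum\gamma_lg_l$. For small $\varepsilon$ this is a distribution with the stated smoothness.

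The kernel $K$ integrates to one. Its coefficient $w_{(l)}$ at the frequency of $g_l$ has the form $1-(1-\hat K_0)^2$, so $w_{(l)}\le1$. By orthonormality of the $g_l$, the calculation in (A.9) gives

$$\operatorname{Var}(\phi)-V=\rho\sum_l(1-w_{(l)})\,\beta_l\,\{2\gamma_l-(1+w_{(l)})\beta_l\}.$$

Every term is nonnegative. By the Riemann-Lebesgue lemma there is $C'$, depending on $K_0$, such that $w_{(l)}\le1/2$ whenever $2^lh\ge C'$. The first such $l$ contributes at least $\rho\beta_l\gamma_l/4\ge ch^t/\ln^4(1/h)$. Apply (A.6). QED.

The next lemma is a form of Gårding's inequality, with a constant that is uniform over the multipliers we need.

**Lemma A.2:** *Suppose $s>r/2$. Let $S$ multiply the $j$th Fourier coefficient by $\sigma_j$, where $\sigma_j$ is positive and bounded, and*

$$|\ln\sigma_j-\ln\sigma_l|\le s\,|\ln[j]-\ln[l]|\quad\text{for all }j,l.$$

*For every $\varepsilon>0$ there is $C_\varepsilon$, not depending on $\sigma$, such that for real functions $g,w$ with $\|g\|_s\le L$ and $\|w\|\le M$,*

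$$\Big|\langle Sw,S(gw)\rangle-\int g(Sw)^2\Big|\le\varepsilon\|Sw\|^2+C_\varepsilon\sigma_0^2.$$

Proof: Put $F=Sw$ and fix $0<\nu<\min\{1,s-r/2\}$. The difference on the left equals

$$\sum_{j,l}\hat g_{j-l}\,(\sigma_j/\sigma_l-1)\,\hat F_l\,\overline{\hat F_j}.$$

For $d=|j-l|/\min\{[j],[l]\}$ we have $|\sigma_j/\sigma_l-1|\le(1+d)^s-1\le C(d^\nu+d^s)$. This bound is symmetric in $j$ and $l$, so the sum is at most

$$C\sum_{j,l}|\hat g_{j-l}|\big(|j-l|^\nu[l]^{-\nu}+|j-l|^s[l]^{-s}\big)|\hat F_l||\hat F_j|$$

in absolute value. Since $s-\nu>r/2$, the Cauchy-Schwarz inequality gives $\sum_j|j|^\nu|\hat g_j|\le C\|g\|_s$ and $\sum_l[l]^{-s}|\hat F_l|\le C\|F\|_{-\nu}$. Young's convolution inequality then bounds the display by $C\|F\|\,\|F\|_{-\nu}$.

Finally, $\sigma_j\le\sigma_0[j]^s$. Splitting at frequency $R\ge1$ gives $\|F\|_{-\nu}\le R^{-\nu}\|F\|+R^s\sigma_0M$. Take $R$ large and apply the arithmetic-geometric mean inequality. QED.

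**Proof of Theorem 3.4:** Let $\sigma_j=\min\{1,[j]/k\}^s$, so that $K*g=g-S^2g$ and Lemma A.2 applies. Put $Y=\|Sb\|$ and $u=\min\{q,s\}$. Then $\|Sa\|\le Lk^{-s}$ and $\|Sm\|\le Lk^{-u}$.

The first term of (3.2) equals $-2\langle Sb,S(ab)\rangle+\int a(S^2b)^2$. To bound the integral we use a standard localization identity. Let $S'$ be the multiplier with coefficients $\sigma_j'=(1-\sigma_j^2)^{1/2}$. For real $F\in L^2$,

$$\int aF^2-\int a(SF)^2-\int a(S'F)^2=\sum_{j,l}\hat a_{j-l}\,(1-\sigma_j\sigma_l-\sigma_j'\sigma_l')\,\hat F_l\,\overline{\hat F_j}.$$

The factor in parentheses equals $\{(\sigma_j-\sigma_l)^2+(\sigma'_j-\sigma'_l)^2\}/2$. It is therefore at most $|\sigma_j^2-\sigma_l^2|\le\min\{1,2s|j-l|/k\}$, where we use $2s>1$. With $\nu$ as in Lemma A.2, the sum is at most $Ck^{-\nu}\|F\|^2$ in absolute value. Taking $F=Sb$ gives

$$\int a(S^2b)^2\le\int a(Sb)^2+Ck^{-\nu}Y^2.$$

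Lemma A.2 and $a\ge1/M$ now show that, for large $k$,

$$\int a(\bar b^2-b^2)\le-\frac{Y^2}{2M}+Ck^{-2s}.\tag{A.10}$$

For the other terms, note that $k^{-s}\|\tilde g\|_s+\|g-\tilde g\|\le C\|Sg\|$. So for $g,g'$ bounded by $M$, inequality (A.8) gives

$$\|S(gg')\|\le k^{-s}\|\tilde g\tilde g'\|_s+\|gg'-\tilde g\tilde g'\|\le C(\|Sg\|+\|Sg'\|).$$

The last two terms of (3.2) add up to

$$-2\langle Sa,S(ab+bm)\rangle-2\langle Sb,S(am)\rangle+\int b(S^2a)^2+2\int m(S^2a)(S^2b),$$

which is thus at most $Ck^{-u}(Y+k^{-u})$.

Also $B=-\langle Sa,Sb\rangle$, so $nB^2\le L^2C_0^{-2s}Y^2$. Moreover $E[H^2]\le Ck^r$. By (A.7) and (A.10), with $C$ not depending on $C_0$,

$$n\mathcal E\le-\Big(\frac1{2M}-CC_0^{-2s}\Big)Y^2+Ck^{-u}Y+Ck^{-2u}+Ck^r/n.$$

Choose $C_0\ge1$ so that the coefficient in parentheses is at least $1/(4M)$, and maximize over $Y$. This gives $n\mathcal E\le C(k^{-2u}+k^r/n)$. The choice of $k$ ensures $k^{-2u}\le k^r/n$, and the result follows. QED.

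**Proof of Theorem 4.1:** In this proof $C$ does not depend on $\eta$.

*Step 1: the tuning.* We have $\kappa_2\ge r/(2t+r)$. This holds with equality for $t\ge r/4$, and for $t<r/4$ it reduces to $(r-4t)(t-q)\ge0$. We also have $\kappa\ge\kappa_0$, because $\kappa_1=\kappa_0$ if $s\le t+r/2$, and $r/(2t+r)>\kappa_0$ otherwise. Since $\lambda=nk^{-r}$, these facts give

$$k^{-2t}\le1/\lambda,\qquad nk^{-2s-2t}\le1/\lambda,\qquad 1/n\le k^r/n=1/\lambda.\tag{A.11}$$

Let $S$ be the multiplier with the coefficients $\sigma_j$ of (4.2), so that $J*g=S^2g$. It satisfies the hypothesis of Lemma A.2 because $t\le s$. By (A.11),

$$\sigma_j^2\le\eta\min\{1,\ [j]^{2s}/n,\ ([j]/k)^{2t}\},\qquad\sigma_0\le k^{-s}.\tag{A.12}$$

In particular $\|Sa\|^2\le\eta L^2/n$.

We claim that $\sum_j\sigma_j^4\le CD_n$. Summing (4.2) over its three ranges, and using $4s>r$, gives

$$\sum_j\sigma_j^4\le C\lambda^2\times\begin{cases}k^{r-4t},&t>r/4,\\ \ln n,&t=r/4,\\ k_1^{r-4t},&t<r/4.\end{cases}$$

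By (A.11), $\lambda^2k^{r-4t}\le D_n$. This settles the first case, and also the third when $k_1=k$. The second case follows from $D_n^3\ge n^2\ln n$. In the remaining case $\lambda\le n^{(t+q)/(r-t+3q)}$, so

$$\lambda^3k_1^{r-4t}=\lambda^{(r-t+3q)/(t+q)}\le n=\lambda D_n.$$

This proves the claim, and hence $E[H^2]/n\le C/\lambda$ for the estimator (4.1).

*Step 2: the bias and the uncorrected variance.* Put $X=\|Sm\|$. The bias is $B=\langle\tilde a-a,b\rangle-\langle Sa,Sm\rangle$, so

$$nB^2\le C/\lambda+C\eta X^2.\tag{A.13}$$

The linear term is $\phi=\phi_0-\phi_1$, where

$$\phi_0=\tilde av+\tilde by,\qquad\phi_1=y\,S^2m+yv\,S^2a.$$

For $k/4<[j]\le k_1$ we have $\sigma_j^2\ge c\eta\lambda[j]^{-2t}$. The frequencies above $k_1$ contribute at most $Lk_1^{-t-q}\le L/\lambda$ to $\|m^+\|_{-t}$. Lemma A.1 therefore gives

$$E[\phi_0^2]-E[(av+by)^2]\le C(\eta\lambda)^{-1/2}X+C/\lambda.\tag{A.14}$$

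By (A.12),

$$E[\phi_1^2]\le C\eta X^2+C/n.\tag{A.15}$$

*Step 3: the variance reduction.* Because the outcomes are binary,

$$E[\phi_0\phi_1]=\langle Sm,S(\tilde am)\rangle+\langle Sm,S(a\tilde b)\rangle+\langle Sa,S(wm)\rangle,\qquad w=\tilde a+\tilde b.$$

Since $\|a-\tilde a\|_\infty\le Ck^{r/2-s}$, we have $\tilde a\ge1/(2M)$ for large $n$. By Lemma A.2, the first term is at least $X^2/(4M)-C/n$.

By (A.12), (A.8), and (A.11), the second term is at most $Xk^{-t}\|a\tilde b\|_t\le C\lambda^{-1/2}X$ in absolute value.

For the third term split $m=m^-+m^+$. We have $\sigma_j\le\sigma_0[j]^s$, with equality for $[j]\le k$. We also have $\|w\|_s\le Ck^{s-t}$. By (A.8),

$$\|S(wm^-)\|\le\sigma_0\|wm^-\|_s\le C\sigma_0(\|m^-\|_s+\|w\|_s)\le C(X+k^{-t}).$$

Next, $\sigma_{j+l}\le C\sigma_j$ whenever $|j|>k/4$ and $|l|\le2k$. Indeed, if $|j|\le4k$ then $\sigma_j$ is at least $4^{-s}$ times the maximum of $\sigma$, and otherwise $[j+l]/[j]$ lies in $[1/2,3/2]$. The frequencies of $w$ satisfy $|l|\le2k$, so Young's inequality gives

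$$\|S(wm^+)\|\le CX\sum_l|\hat w_l|\le Ck^{r/2}X.$$

The third term is therefore at most $Cn^{-1/2}(k^{r/2}X+k^{-t})\le C(\lambda^{-1/2}X+1/\lambda)$ in absolute value. Altogether,

$$E[\phi_0\phi_1]\ge\frac{X^2}{4M}-C\lambda^{-1/2}X-C/\lambda.\tag{A.16}$$

*Step 4: combining the bounds.* Substituting (A.13)-(A.16) in (A.7) gives

$$n\mathcal E\le-\Big(\frac1{2M}-C\eta\Big)X^2+C(\eta\lambda)^{-1/2}X+C/\lambda.$$

Fix $\eta$ with $C\eta\le1/(4M)$ and maximize over $X$. Then $\mathcal E\le C/(\eta n\lambda)=C\eta^{-1}n^{-2}D_n$. QED.

**Proof of Theorem 4.2:** The lower bound is Theorem 2.1. The following three cases exhaust the possibilities.

If $s\le r/2+\min\{t,q\}$, Theorem 3.1 with $k^r=n^{\kappa_0}$ gives the exponent $\kappa_0=\kappa_1\le\kappa$.

If $q\ge t$ and $s>t+r/2$, Theorem 3.4 gives the exponent $\max\{r/(2s),r/(2q+r)\}=\kappa$.

If $q<\min\{t,s-r/2\}$, the upper bound is Theorem 4.1. For kernel averages, minimizing the bound of Theorem 3.2 over $k$ gives a lower bound of order $n^{-2+r/(t+q+r)}$. Theorem 3.1 attains this order at $k=n^{1/(t+q+r)}$, because $t+q+r<s+t+r/2$. The same inequality shows that $r/(t+q+r)>\kappa_1$. Finally, $q<t$ implies $r-t+3q<t+q+r<2t+r$, so $r/(t+q+r)>\kappa_2$ in both cases of (2.2). QED.
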